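\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ress}{\rho_{\mathrm{ess}}}
\newcommand{\spec}{\operatorname{spec}}

\title{\LARGE \bf
A short proof of accelerated consensus via\\ memory of local averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Memory of Local Averages (MLA) model, each agent combines its two most recent neighborhood averages. Consider a symmetric, primitive, stochastic weight matrix whose smallest eigenvalue is $-\rho<0$ and whose second largest eigenvalue is at most $\rho/3$. Bhaskar et al.\ showed that a suitably tuned MLA model then has convergence factor $\sqrt{1+\rho}-1$, and is faster than both the DeGroot model and every tuning of the accelerated averaging model. We give a short, self-contained proof of this theorem. The factor is found by completing one square, and the comparison follows because $\rho/2$ separates MLA from the other two models. The proof needs no formula for the eigenvalues, no stability test, and no knowledge of the optimal accelerated averaging scheme. It also covers connected periodic networks that satisfy the same spectral condition.
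\end{abstract}

\section{Introduction}

Repeated local averaging allows a network of agents to agree on a common value without central coordination. The basic scheme is the DeGroot model \cite{degroot}, and one step of memory can make it considerably faster. In the accelerated averaging model of Muthukrishnan et al.\ \cite{muthu}, an agent remembers its previous state. In the Memory of Local Averages (MLA) model of Bhaskar et al.\ \cite{mla}, it remembers its previous neighborhood average instead.

The subject of this paper is the main result of Bhaskar et al.\ \cite[Theorem 8]{mla}. It concerns symmetric, primitive, stochastic weights with smallest eigenvalue $-\rho<0$ and second largest eigenvalue at most $\rho/3$. It states that MLA, with an explicit parameter, has essential spectral radius $r=\sqrt{1+\rho}-1$ and outperforms both older models. The original proof solves a quadratic for the eigenvalues, separates cases by the sign of its discriminant, uses monotonicity to reduce to three candidates, and compares these through inequalities between radicals. It then quotes the optimal rate of accelerated averaging from \cite{bullo}, which leaves one more such inequality to check.

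Two observations replace these steps. First, after completing a square, one sees that an eigenvalue of modulus larger than $r$ must be real and must in fact be the consensus eigenvalue $1$. The remaining eigenvalues never have to be computed or ordered. Second, accelerated averaging does not have to be optimized: it always has an eigenvalue with real part at most $-\rho/2$, whereas $r<\rho/2$. Neither observation uses aperiodicity. For completeness, we also reprove the other theorem of \cite{mla}, which is a convergence criterion, and the optimality of the parameter. The main proof depends on neither.

Averaging with memory has been studied extensively (see e.g.\ \cite{oreshkin,yi,dai}). A standard way to bound its rate is to rescale the characteristic polynomial and apply the Jury stability test \cite{jury}, as in \cite{dai}. The MLA recursion is also Nesterov's scheme with constant momentum, applied to a linear iteration, and it has been analyzed in that form in e.g.\ \cite{desterck,akian,hong}.

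The closest of these works is that of Hong and Yavneh \cite{hong}, who determine the best constant momentum for iteration matrices with real spectrum. As we recall it, their solution already contains the factor $\sqrt{1+\rho}-1$ and the threshold $1/3$, obtained from the explicit roots. This attribution is from memory, and nothing below relies on it. Two ideas that we use are also borrowed. Regarding the original eigenvalue as a function of the accelerated one is classical for multistep iterations \cite{nv}; see \cite{akian} for Nesterov's scheme. Bounding the roots of a polynomial through its value at $1$, as in Lemma~\ref{lem:opt}, is taken from Arjevani et al.\ \cite{arjevani}. Our contribution is the short argument, and we make no claim to the rate itself.

\section{The MLA Model}

\subsection{Update rules and assumptions}

Consider $n\geq2$ agents with state vector $\mathbf{x}(k)\in\mathbb{R}^n$ and weight matrix $A\in\mathbb{R}^{n\times n}$. The network is undirected and connected, in the following sense.

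\begin{assumption}\label{as:A}
The matrix $A$ is non-negative, row-stochastic, symmetric and irreducible.
\end{assumption}

\textit{Remark:} By the spectral theorem and the Perron--Frobenius theorem, such a matrix has real eigenvalues
\[
1=\lambda_1>\lambda_2\geq\dots\geq\lambda_n\geq-1
\]
and orthonormal eigenvectors $\mathbf{v}_1,\dots,\mathbf{v}_n$, with $\mathbf{v}_1=\mathbf{1}/\sqrt n$. The only other matrix fact we use is that $C^k\to0$ if all eigenvalues of $C$ lie in the open unit disk.

The DeGroot model is $\mathbf{x}(k+1)=A\mathbf{x}(k)$. The accelerated averaging model and the MLA model are, respectively,
\begin{align}
\mathbf{x}(k+1)&=\beta A\mathbf{x}(k)+(1-\beta)\mathbf{x}(k-1),\label{eq:acc}\\
\mathbf{x}(k+1)&=\gamma A\mathbf{x}(k)+(1-\gamma)A\mathbf{x}(k-1),\label{eq:mla}
\end{align}
with parameters $\beta,\gamma\in\mathbb{R}$.

\subsection{Augmented systems}

On the stacked state $[\mathbf{x}(k);\mathbf{x}(k-1)]$, Eqs.~(\ref{eq:acc}) and (\ref{eq:mla}) act by
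\[
A_\beta=\begin{bmatrix}\beta A&(1-\beta)I\\ I&0\end{bmatrix},\quad
\hat A=\begin{bmatrix}\gamma A&(1-\gamma)A\\ I&0\end{bmatrix}.
\]

\begin{lemma}\label{lem:spec}
Under Assumption~\ref{as:A}, the eigenvalues of $\hat A$ and of $A_\beta$ are, respectively, the roots of
\begin{align}
p_\lambda(z)&=z^2-\lambda(\gamma z+1-\gamma),\label{eq:p}\\
q_\lambda(z)&=z^2-\beta\lambda z+\beta-1,\label{eq:q}
\end{align}
as $\lambda$ ranges over $\spec(A)$.
\end{lemma}

\begin{proof}
In the basis formed by the pairs $[\mathbf{v}_i;0]$, $[0;\mathbf{v}_i]$, the matrices $\hat A$ and $A_\beta$ are block diagonal, with blocks
\[
C_i=\begin{bmatrix}\gamma\lambda_i&(1-\gamma)\lambda_i\\1&0\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}\beta\lambda_i&1-\beta\\1&0\end{bmatrix}.
\]
These have characteristic polynomials $p_{\lambda_i}$ and $q_{\lambda_i}$.
\end{proof}

\section{Convergence and Consensus Value}

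\subsection{Convergence to the average}

The matrix $\hat A$ is called \textit{semi-convergent} if $\lim_{k\to\infty}\hat A^k$ exists.

\begin{lemma}\label{lem:conv}
Under Assumption~\ref{as:A}, $\hat A$ is semi-convergent if and only if $\gamma\in(0,2)$ and all roots of $p_{\lambda_2},\dots,p_{\lambda_n}$ lie in the open unit disk. In that case the agents reach consensus. If also $\mathbf{x}(-1)=\mathbf{x}(0)$, the consensus value is the average of the initial states.
\end{lemma}

\begin{proof}
For $i\geq2$ we have $p_{\lambda_i}(1)=1-\lambda_i\neq0$. The powers of a number $z\neq1$ converge only if $|z|<1$. Hence $C_i^k$ converges exactly when both roots of $p_{\lambda_i}$ lie in the open unit disk, and its limit is then $0$.

The block $C_1$ governs the average $m(k)=\mathbf{1}^T\mathbf{x}(k)/n$, which satisfies
\[
m(k+1)-m(k)=(\gamma-1)\bigl(m(k)-m(k-1)\bigr).
\]
So $m(k)$ converges for all initial data exactly when $|\gamma-1|<1$, and it is constant if $m(-1)=m(0)$.
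\end{proof}

\subsection{A criterion for connected undirected networks}

The next result is \cite[Theorem 3]{mla}. Its proof is the degree-two Jury test \cite{jury} written out. It is not used in Section~\ref{sec:main}.

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{as:A}, $\hat A$ is semi-convergent if and only if $\gamma\in(0,2)$ and $1+(2\gamma-1)\lambda_n>0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:conv} we may assume $\gamma\in(0,2)$. Let $\lambda\in[-1,1)$, and let $z,z'$ be the roots of $p_\lambda$, with $|z'|\leq|z|$. Since $|zz'|=|(\gamma-1)\lambda|<1$, we have $|z'|<1$. We claim that $|z|<1$ if and only if
\[
p_\lambda(-1)=(1+z)(1+z')>0.
\]
For non-real roots both statements hold, because $z=\overline{z'}$. For real roots, $(1-z)(1-z')=1-\lambda>0$ gives $z<1$, and both statements reduce to $z>-1$.

Now $p_\lambda(-1)=1+(2\gamma-1)\lambda$ is affine in $\lambda$ and positive at $\lambda=1$. It is therefore positive at all of $\lambda_2,\dots,\lambda_n$ exactly when it is positive at $\lambda_n$. Lemma~\ref{lem:conv} completes the proof.
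\end{proof}

In particular, on a periodic network, where $\lambda_n=-1$, the matrix $\hat A$ is semi-convergent precisely for $\gamma\in(0,1)$.

\section{A Short Route to Accelerated Consensus}\label{sec:main}

As in \cite{mla}, the speed of a model with iteration matrix $B$ is measured by its essential spectral radius
\[
\ress(B)=\max\{|z| : z\in\spec(B),\ z\neq1\},
\]
and a smaller value means faster convergence. When $\lambda_n<0$, we write
\begin{equation}\label{eq:defs}
\rho=-\lambda_n,\qquad r=\sqrt{1+\rho}-1,\qquad \gamma^*=\frac{2r}{\rho}.
\end{equation}

\subsection{Comparison with the DeGroot and accelerated averaging models}

The following is \cite[Theorem 8]{mla}, with primitivity of $A$ relaxed to irreducibility.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:A} hold, with $\lambda_n<0$ and $\lambda_2\leq|\lambda_n|/3$. For $\gamma=\gamma^*$, the MLA model reaches consensus and
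\[
\ress(\hat A)=r=\sqrt{1+\ress(A)}-1.
\]
Moreover, $r<\ress(A)$, and $r<\ress(A_\beta)$ for every $\beta\in\mathbb{R}$.
\end{theorem}

\begin{proof}
The eigenvalues $\lambda_2,\dots,\lambda_n$ lie in $[-\rho,\rho/3]$, so $\ress(A)=\rho\leq1$. From $\rho=2r+r^2$ we get $0<r<\rho/2$ and $0<\gamma^*<1$. Part 1 finds the rate, and Part 2 makes the comparison.

\textit{Part 1}: Since $\rho\gamma^*=2r$ and $\rho(1-\gamma^*)=r^2$, the equation $p_\lambda(z)=0$ reads
\begin{equation}\label{eq:root}
\rho z^2=\lambda(2rz+r^2).
\end{equation}
It holds for $\lambda=-\rho$ and $z=-r$, so $-r$ is an eigenvalue of $\hat A$.

Suppose that it holds for some $\lambda\in\spec(A)$ and some $z$ with $|z|>r$. Then $\lambda\neq0$. Dividing by $\lambda z^2$ and adding $1$ gives
\begin{equation}\label{eq:square}
1+\frac{\rho}{\lambda}=s^2,\qquad\text{where } s=1+\frac rz.
\end{equation}
The number $s$ has a real square, and its real part lies in $(0,2)$. Hence $s$ is real and $0<s<2$. Eq.~(\ref{eq:square}) now gives $-1<\rho/\lambda<3$, that is, $\lambda\notin[-\rho,\rho/3]$. Thus $\lambda=1$, so $s=\sqrt{1+\rho}=1+r$ and $z=1$.

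This proves $\ress(\hat A)=r$. It also shows that all roots of $p_{\lambda_2},\dots,p_{\lambda_n}$ have modulus at most $r<1$, so consensus follows from Lemma~\ref{lem:conv}.

\textit{Part 2}: We already have $r<\rho/2<\ress(A)$. It remains to find an eigenvalue of $A_\beta$ with real part at most $-\rho/2$. If $\beta\geq1$, the two roots of $q_{-\rho}$ sum to $-\beta\rho\leq-\rho$, so one of them qualifies. If $\beta<1$, then
\[
q_{-\rho}(-\rho)=(\beta-1)(1-\rho^2)\leq0,
\]
so the monic quadratic $q_{-\rho}$ has a real root in $(-\infty,-\rho]$. In both cases $\ress(A_\beta)\geq\rho/2>r$.
\end{proof}

\textit{Remark:} The upper bound in Part 1 could also be obtained by the rescaled Jury test used in \cite{dai}. That route needs the closed-disk form of the test, its three inequalities, and a separate check of the eigenvalue $\gamma^*-1$ arising from $\lambda=1$. Eq.~(\ref{eq:square}) treats all eigenvalues together, without a test. It also explains the constant $1/3$: the function $s^2-1$ maps $(0,2)$ onto $(-1,3)$.

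As a periodic example, take the ring of four nodes with edge weights $1/2$. Its eigenvalues are $1,0,0,-1$, so Theorem~\ref{thm:main} gives $\ress(\hat A)=\sqrt2-1$ at $\gamma^*=2\sqrt2-2$.

\subsection{Optimality of the parameter}

In \cite{mla}, the choice of $\gamma^*$ is explained through a contour plot and the signs of partial derivatives. Evaluating at $1$, as in \cite{arjevani}, gives a direct proof that this choice is optimal.

\begin{lemma}\label{lem:opt}
Let Assumption~\ref{as:A} hold, with $\lambda_n<0$. Then $\ress(\hat A)\geq r$ for every $\gamma\in\mathbb{R}$. Equality holds if and only if $\gamma=\gamma^*$ and $\lambda_2\leq|\lambda_n|/3$.
\end{lemma}

\begin{proof}
Suppose $\ress(\hat A)\leq r$. The roots $z,z'$ of $p_{-\rho}$ satisfy
\[
(1-z)(1-z')=p_{-\rho}(1)=1+\rho=(1+r)^2.
\]
Neither root is $1$, so both have modulus at most $r$. On the disk $|w|\leq r$ we have $|1-w|\leq1+r$, with equality only at $w=-r$. Hence $z=z'=-r$, and $z+z'=-\gamma\rho$ yields $\gamma=\gamma^*$.

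If $\lambda_2>\rho/3$, we would then have
\[
p_{\lambda_2}(r)=r^2\Bigl(1-\frac{3\lambda_2}{\rho}\Bigr)<0<1-\lambda_2=p_{\lambda_2}(1).
\]
This gives an eigenvalue of $\hat A$ in $(r,1)$, a contradiction. So $\ress(\hat A)>r$ unless $\gamma=\gamma^*$ and $\lambda_2\leq\rho/3$. In that case Theorem~\ref{thm:main} gives equality.
\end{proof}

\section{Conclusion}

We have given an elementary proof of the acceleration theorem of Bhaskar et al. It holds for symmetric, irreducible, stochastic weights with $\lambda_n<0$ and $\lambda_2\leq|\lambda_n|/3$, whether or not the network is periodic. After diagonalizing $A$, one completed square determines the rate of MLA, and the bound $\ress(A_\beta)\geq|\lambda_n|/2$ settles the comparison for all $\beta$. The argument relies on the spectrum of $A$ being real, and it does not address directed networks with complex eigenvalues.

\end{document}
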